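# A Berry–Esseen Bound for Fréchet Means on All Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On spaces of nonpositive curvature, sample Fréchet means can stick to singular points over long ranges of sample sizes, so their limit law need not describe them at the sample size at hand. On a spider this effect can be controlled by folding onto the real line and applying the Berry–Esseen theorem. We prove a one-sided bound of the same order on every Hadamard space. For each $t>\sqrt2$ there is a constant $C_t$, depending on $t$ alone, such that the mean $\mu_n$ of $n$ i.i.d. observations with mean $\mu$, variance $\sigma^2>0$ and finite standardized third moment $\beta$ satisfies
$$\mathbb P\{\sqrt n\,d(\mu_n,\mu)>t\sigma\}\le 2(1-\Phi(t))+C_t\,\beta/\sqrt n .$$
The same bound holds for a self-normalized score. Hence, at any fixed level $\alpha\le0.15$, Student's confidence ball falls short of its nominal coverage by at most a constant times $\beta/\sqrt n$, whatever the dimension and the singularities of the space. The order $n^{-1/2}$ is optimal. The constant is not explicit.

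## 1 Introduction to Inference under Finite Sample Stickiness

Phylogenetic trees (Billera et al., 2001), covariance matrices and many other data objects are points of a *Hadamard space* $(Q,d)$, a complete metric space of global nonpositive curvature. Let $X,X_1,X_2,\dots$ be i.i.d. with values in a separable subset of $Q$ and with finite third moment. The *Fréchet means*
$$\mu=\operatorname*{argmin}_{p\in Q}\mathbb E\,d^2(p,X),\qquad \mu_n=\operatorname*{argmin}_{p\in Q}\sum_{i=1}^n d^2(p,X_i)$$
exist and are unique (Sturm, 2003). We assume $\sigma^2=\mathbb E\,d^2(\mu,X)>0$ and put $\beta=\mathbb E\,d^3(\mu,X)/\sigma^3\ge1$.

If $\mu$ is a singular point, then $\mu_n$ may equal $\mu$ for all large $n$. This is *stickiness* (Hotz et al., 2013). If $\mu$ only lies near such a point, the *variance modulation* $\mathfrak m_n=n\,\mathbb E\,d^2(\mu_n,\mu)/\sigma^2$ of Pennec (2019) can stay well below its limit for a long time. Ulmer et al. (2023) study this *finite sample stickiness* with statistical inference in mind. On the $K$-spider they bound $\mathfrak m_n$ over intervals of sample sizes, using a folding map and the Berry–Esseen theorem. They conjecture that the effect extends to general Hadamard spaces.

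A confidence statement requires a tail bound, and its constants must not deteriorate as $\mu$ approaches a singularity. We give such a bound for the following statistic.

**Definition 1.** For $p\in Q$ let $V_n(p)^2=\sum_{i=1}^n d^2(p,X_i)$. The *score* at $p$ is
$$S_n(p)=\sup_{q\ne p}\frac{\big(V_n(p)^2-V_n(q)^2\big)_+}{2\,d(p,q)} .$$

In a Euclidean space, $S_n(p)=|\sum_i(X_i-p)|$. On a leg of a spider it is the same expression in the folded data. In general, let $r=d(p,\mu_n)>0$ and let $q$ tend to $p$ along the geodesic from $\mu_n$. Strong convexity of $V_n^2$ gives
$$S_n(p)\ \ge\ \frac{V_n(p)^2-V_n(\mu_n)^2+nr^2}{2r}\ \ge\ nr .\tag{1}$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Theorem 2.** *For every $t>\sqrt2$ there is $C_t<\infty$ such that, for every Hadamard space, every $X$ as above and every $n\ge1$,*
$$\max\Big(\mathbb P\{S_n(\mu)>t\sigma\sqrt n\},\ \mathbb P\{S_n(\mu)>tV_n(\mu)\}\Big)\le 2\bar\Phi(t)+C_t\frac{\beta}{\sqrt n}.$$
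*By (1), the same bound holds for $\mathbb P\{\sqrt n\,d(\mu_n,\mu)>t\sigma\}$.*

**Corollary 3.** *Let $0<\alpha\le0.15$, $t=\Phi^{-1}(1-\alpha/2)$, $n>t^2$ and $\hat\sigma^2=V_n(\mu_n)^2/n$. The region $\{p:S_n(p)\le tV_n(p)\}$ contains $\mu$ with probability at least $1-\alpha-C_t\beta/\sqrt n$. It lies in the closed ball of radius $t\hat\sigma/\sqrt{n-t^2}$ about $\mu_n$.*

*Proof.* The first claim is Theorem 2. For $p$ in the region, (1) gives $V_n(p)^2-n\hat\sigma^2\le 2rtV_n(p)-nr^2\le t^2V_n(p)^2/n$. Hence $nr\le tV_n(p)\le tn\hat\sigma/\sqrt{n-t^2}$. ∎

On the real line, Theorem 2 follows from the Berry–Esseen theorem and its version for Student's statistic (Bentkus and Götze, 1996). Stickiness rules out a matching lower bound. Some restriction on $t$ is needed already in the plane, see Section 5, but we do not claim that $\sqrt2$ is the least threshold. The proof is by contradiction and gives no value for $C_t$.

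Earlier dimension-free results concern moments and concentration. Le Gouic et al. (2023) show $\mathfrak m_n\le1$ under an additional lower curvature bound. Escande (2024), Brunel and Serres (2025), Schötz (2026) and Boukhateb et al. (2026) bound the risk without that assumption, and obtain exponential tails under boundedness or tail conditions. These tail bounds do not recover the normal quantile. Central limit theorems for a fixed distribution are known on open books (Hotz et al., 2013), orthant spaces (Barden and Le, 2018) and smoothly stratified spaces (Mattingly et al., 2023). Bharath et al. (2025) construct empirical likelihood regions on open books.

Our proof folds twice. In Section 3 the tangent cone is folded approximately onto a Euclidean space. This shows that the tail probability can be close to $2\bar\Phi(t)$ or larger only if the data are nearly one-dimensional. In Section 4 such data are folded exactly, along one ray for each tail. The variance left off the ray lowers the tail by more than it can add back, which absorbs all errors of order larger than $\beta/\sqrt n$.

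## 2 Model Space: Hadamard Cones

We use the following facts on Hadamard spaces, see Sturm (2003), Bridson and Haefliger (1999, II.3) and Kleiner (1999, Section 2).

- The metric is convex, and Jensen's inequality holds for Fréchet means and continuous convex functions.
- The function $\frac12\big(d^2(\cdot,v)-d^2(\cdot,y)\big)$ is $d(v,y)$-Lipschitz.
- A concave Lipschitz function minus half an average of squared distances has a unique maximizer $v$. It lies at least $\frac12d^2(\cdot,v)$ below its maximum (*variance inequality*).
- Completed tangent cones are Hadamard spaces, and the logarithm maps are 1-Lipschitz. The differential of a concave $L$-Lipschitz function is concave, positively homogeneous and $L$-Lipschitz on the tangent cone.

A *Hadamard cone* $\mathcal C$ is a Hadamard space that is a Euclidean cone, with apex $0$ and $|v|=d(0,v)$. Let $u+v$ denote twice the midpoint of $u$ and $v$. Convexity of the metric gives $d(u+v,v)\le|u|$.

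**Definition 4.** A *pull* is a concave, positively homogeneous Lipschitz function $a:\mathcal C\to\mathbb R$. Let $v(a)$ maximize $a-\frac12|\cdot|^2$, and put
$$S(a)=\sup_{|u|\le1}a(u),\qquad \Gamma_a(y)=\tfrac12S(a)^2-a(y)+\tfrac12|y|^2 .$$
A *model* consists of a random variable $X$ with law $P>0$ on a finite set $\Omega$, a Hadamard cone $\mathcal C$, and $\ell(x)$-Lipschitz pulls $a_x$, $x\in\Omega$, such that
$$\mathbb E\,\ell^2=1\quad\text{and}\quad \kappa:=-\mathbb E\,a_X\ge0 .$$
For a sample of size $n$ put $S_j=S(\sum_{i\le j}a_{X_i})$ and $\varepsilon=\mathbb E\,\ell^3/\sqrt n$.

The word pull is borrowed from Lammers et al. (2023). Every pull satisfies
$$a(u+v)\ge a(u)+a(v),\quad |v(a)|=S(a),\quad a(v(a))=S(a)^2,\quad \Gamma_a\ge\tfrac12d^2(\cdot,v(a)).$$
We write $(\cdot,\cdot)$ for the inner product of $L^2(P)$, and $a^u$ for the function $x\mapsto a_x(u)$.

To treat both normalizations together, let $h=0$ or $h=\ell^2-1$, and put
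$$H=\frac1n\sum_{i=1}^nh(X_i),\qquad \mathcal E=\{S_n^2/n>t^2(1+H)\}.$$
The inequality of von Bahr and Esseen (1965) gives $\mathbb E|H|^{3/2}\le2n^{-1/2}\,\mathbb E|h|^{3/2}\le C\varepsilon$.

**Lemma 5.** *Theorem 2 holds if $\mathbb P(\mathcal E)\le2\bar\Phi(t)+C_t\varepsilon$ for all models, all $n$ and both choices of $h$.*

*Proof.* On the tangent cone at $\mu$ let $a_x(v)=|v|\,|\log_\mu x|\cos\angle(v,\log_\mu x)$. By the first variation formula this is the differential of $-\frac12d^2(\cdot,x)$. So it is a pull with Lipschitz constant $\ell(x)=d(\mu,x)$, and $\mathbb E\,a_X\le0$. Convexity of $V_n^2$ gives $S_n(\mu)=S(\sum_i a_{X_i})$. By symmetry of the formula, $|a_x(v)-a_y(v)|\le|v|\,d(x,y)$.

Choose finite partitions of $Q$ with $\mathbb E\,d(X,X')\to0$, where $X'$ is a conditionally independent copy of $X$ given its cell. The conditional expectations of $a_X$ and $\ell(X)$ given the cell form a model after rescaling. For fixed $n$, the corresponding score and normalizer converge in $L^1$. The second and third moments converge by Jensen's inequality and Fatou's lemma. The events are given by strict inequalities, so the bound passes to the limit. ∎

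**Lemma 6.** *Let $a$ and $a+g$ be pulls, where $g$ is $L$-Lipschitz. Put $v=v(a)$ and $y=v(a+g)$. Then $|S(a+g)-S(a)|\le d(v,y)\le L$ and $\Gamma_a(y)\le L^2/2$, and*
$$0\le S(a+g)^2-S(a)^2-2g(v)\le 2\big(g(y)-g(v)\big)-d^2(v,y)\le L^2 .\tag{2}$$

*Proof.* We have $S(a+g)^2-S(a)^2-2g(v)=2\Gamma_{a+g}(v)$ and
$$\Gamma_a(y)+\Gamma_{a+g}(v)=g(y)-g(v)\le L\,d(v,y).$$
Both terms on the left are at least $\frac12d^2(v,y)$. ∎

**Lemma 7.** *Let $v_j=v(\sum_{i\le j}a_{X_i})$.*

*(a) In a model, $S_j^2-j$ is a supermartingale and $\mathbb E\,\kappa(v_j)\le1$.*

*(b) Suppose instead that $\mathbb E\,\ell^2=\tau$ and $\mathbb E\,a_X\le t\sqrt{\tau/n}\,|\cdot|$. Then, for $j\le n$ and with $C$ depending only on $t$,*
$$\mathbb E\,S_j^2\le Cn\tau,\qquad \mathbb E\,S_j^3\le C\big((n\tau)^{3/2}+n\,\mathbb E\,\ell^3\big).$$

*Proof.* With $x=X_{j+1}$, Lemma 6 gives $|S_{j+1}-S_j|\le\ell(x)$ and
$$S_{j+1}^2\le S_j^2+2a_x(v_j)+\ell(x)^2,\qquad S_{j+1}^3\le S_j^3+3S_j\,a_x(v_j)+3S_j\,\ell(x)^2+\ell(x)^3 .$$
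This proves the supermartingale property, and (b) follows from the inequalities of Young and Gronwall. The remaining claim is a leave-one-out argument as in Brunel and Serres (2025). By exchangeability,
$$0\le\frac{\mathbb E\,S_{j+1}^2}{j+1}=\mathbb E\,a_x(v_{j+1})\le\mathbb E\big[a_x(v_j)+\ell(x)^2\big]=1-\mathbb E\,\kappa(v_j).\qquad∎$$

The next lemma generalizes the folding map of a spider. It is essentially one step of the tangential collapse of Mattingly et al. (2023).

**Lemma 8.** *In a model, let $A=\sum_x\nu(x)a_x$ with $\nu\ge0$ and $S(A)>0$. Put $w=v(A)/S(A)$ and $\xi=a^w$. There are a Hadamard cone $\hat{\mathcal C}$ and pulls $\hat a_x$ on it, with Lipschitz constants $\hat\ell=\sqrt{\ell^2-\xi^2}$, such that $\sum_x\nu(x)\hat a_x\le0$. Moreover, for every $v\in\mathcal C$ there are $s\in\mathbb R$ and $\hat v\in\hat{\mathcal C}$ with*
$$s^2+|\hat v|^2\le|v|^2\quad\text{and}\quad a_x(v)\le s\,\xi(x)+\hat a_x(\hat v)\ \text{ for all }x.\tag{3}$$

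*Proof.* Polar coordinates identify the tangent cone at $w$ with $\mathbb R\times\hat{\mathcal C}$, where $\hat{\mathcal C}$ is the tangent cone at $w$ of the unit sphere of $\mathcal C$. The differential $Da_x$ at $w$ is a pull with $Da_x(s,0)=s\xi(x)$. Put $\hat a_x=Da_x(0,\cdot)$. Superadditivity, applied with $(\pm s,0)$, gives $Da_x(s,\hat v)=s\xi(x)+\hat a_x(\hat v)$. So the Lipschitz constant of $\hat a_x$ is at most $\inf_s(\ell\sqrt{1+s^2}-s\xi)=\hat\ell$.

We have $A\le S(A)|\cdot|$ with equality at $w$. Differentiating in direction $(0,\hat v)$ gives $\sum_x\nu(x)\hat a_x(\hat v)\le0$. Finally, let $(s,\hat v)=\log_w(w+v)$. Its length is at most $|v|$, and $a_x(v)\le a_x(w+v)-a_x(w)\le Da_x(s,\hat v)$. ∎

## 3 Folding onto a Euclidean Space

Concave functions with a nearly affine average are themselves nearly affine. Lytchak and Schroeder (2007) showed that the affine Lipschitz functions on a Hadamard space carry a Hilbert structure. We need a quantitative counterpart, in the form of a Bessel inequality.

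**Lemma 9.** *Let $v$ be a point of a Hadamard space and let $(\Omega,P)$ be finite. Assume the following.*

- *The functions $g_x$ are concave and $\ell(x)$-Lipschitz, with $g_x(v)=0$ and $\mathbb E\,\ell^2\le1$.*
- *The function $\Gamma\ge0$ is continuous, $\Gamma(v)=0$, and $\Gamma+\mathbb E\,g_X$ is convex.*
- *The map $\bar e:\Omega\to\mathbb R^m$ has orthonormal components, and $1\le|\bar e|\le K$.*
- *Finitely many unit vectors $z_j\in\mathbb R^m$ and weights $\lambda_j>0$, $j\in J$, satisfy $\sum_j\lambda_jz_jz_j^T\le \mathrm{Id}$.*

*Let $\pi^\perp$ be the projection of $L^2(P)$ onto the orthogonal complement of the components of $\bar e$. Put $\lambda_x=P(x)$ and $g^y(x)=g_x(y)$. For points $y_i$, $i\in I=\Omega\sqcup J$, put*
$$D^2=\sum_{i\in I}\lambda_id^2(v,y_i),\qquad \Lambda=K\sum_x\lambda_x\Gamma(y_x)+\sum_j\lambda_j\Gamma(y_j).$$
*Then, for $0<\delta\le1$ and with $C_m$ depending only on $m$,*
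$$\sum_x\lambda_x(\pi^\perp g^{y_x})(x)+\sum_j\lambda_j(z_j\cdot\bar e,\,g^{y_j})\le D+C_m\big(\delta D+K\Lambda/\delta\big).\tag{4}$$

*Proof.* Put $d_i=d(v,y_i)$. For weights $p_i\ge0$ with $\sum p_i\le1$, let $b(p)$ be the Fréchet mean of $\sum p_i\delta_{y_i}+(1-\sum p_i)\delta_v$. It attains
$$\Theta(p)=\max_q\Big\{\sum_ip_i\phi_i(q)-\tfrac12d^2(q,v)\Big\},\qquad \phi_i=\tfrac12\big(d^2(\cdot,v)-d^2(\cdot,y_i)\big).$$
The function $\phi_i$ is $d_i$-Lipschitz. As in Lemma 6, the quantity $B(p',p)=\Theta(p')-\Theta(p)-\sum_i(p_i'-p_i)\phi_i(b(p))$ satisfies
$$d^2\big(b(p'),b(p)\big)\le2B(p',p)\le\|p'-p\|_d^2,\qquad\text{where }\|c\|_d=\sum_i|c_i|d_i .\tag{5}$$

We choose the weights at random. Put $z_x=-\bar e(x)$ for $x\in\Omega$. Let $\gamma$ be uniform on $[-1,1]^m$, and let the $U_i$ have a smooth density supported in $[m+2,m+3]$, all independent. Define
$$p_i=\rho\lambda_i\big(|z_i|U_i+z_i\cdot\gamma\big),\qquad c_x=\big(\lambda_i\,z_i\cdot\bar e(x)\big)_{i\in I},\qquad \nu_x=\mathbf 1_x+c_x,\qquad s=\rho\delta/K .$$
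For small $\rho>0$, the points $p$, $p+sc_x$ and $p+s\nu_x$ stay in a compact subset of the open simplex.

The left side of (4) equals $\sum_x\lambda_x\sum_i\nu_{x,i}\,g_x(y_i)$. Let $R_x=g_x(b(p))-\sum_ip_ig_x(y_i)$. Jensen's inequality for $\Gamma+\mathbb E\,g_X$ gives
$$\sum_x\lambda_xR_x\le\sum_ip_i\Gamma(y_i)\le C_m\rho\Lambda .$$
Jensen's inequality for $g_x$, with the weights $p+s\nu_x$, gives
$$s\sum_i\nu_{x,i}\,g_x(y_i)\le\ell(x)\,d\big(b(p+s\nu_x),b(p)\big)+R_x .$$
By (5) and the Cauchy–Schwarz inequality, it now suffices to prove
$$2\sum_x\lambda_x\,\mathbb E\,B(p+s\nu_x,p)\le s^2D^2(1+C_m\delta).\tag{6}$$

The function $c\mapsto\mathbb E\,\Theta(p+c)$ is smooth, also conditionally on $\gamma$. By (5) its Hessian is positive semidefinite with entries bounded by $d_id_{i'}$, again also conditionally. Let $\mathsf H$ be the unconditional Hessian at $0$. Moving along the segment from $0$ to $sc_x$ amounts to shifting $\gamma$ by a vector of length at most $\delta$. This changes the law of $\gamma$ by at most $\sqrt m\,\delta$ in $L^1$, so it changes each entry of the Hessian by at most $\sqrt m\,\delta\,d_id_{i'}$.

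Expand first along $sc_x$ and then along $s\mathbf 1_x$, using (5) for the second move. This yields
$$2\,\mathbb E\,B(p+s\nu_x,p)\le s^2\Big[d_x^2-\mathsf H_{xx}+\nu_x^T\mathsf H\nu_x+\sqrt m\,\delta\,\big(d_x+\|c_x\|_d\big)^2\Big].$$
Since $\sum_i\lambda_iz_iz_i^T\le2\,\mathrm{Id}$, we have $\|c_x\|_d\le\sqrt2\,|\bar e(x)|D$. So the last term has average at most $C_m\delta D^2$.

Write $\mathsf H_{ii'}=\omega_i\cdot\omega_{i'}$ with Euclidean vectors $\omega_i$. Then
$$\sum_i\nu_{x,i}\,\omega_i=(\pi^\perp\omega)(x)+\sum_j\lambda_j\,(z_j\cdot\bar e(x))\,\omega_j .$$
The two terms are orthogonal as functions of $x$. Hence $\sum_x\lambda_x\nu_x^T\mathsf H\nu_x\le\sum_x\lambda_x\mathsf H_{xx}+\sum_j\lambda_jd_j^2$, which proves (6). ∎

From now on we consider a sequence of models and sample sizes with $\varepsilon\to0$. We suppress its index, and all limits refer to it. Let $G$ denote a standard normal vector, and write $|z|_\Sigma^2=z^T\Sigma z$.

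**Theorem 10.** *Along such a sequence there are maps $e:\Omega\to\mathbb R^k$ with centered orthonormal components, positive semidefinite matrices $\Sigma$, and subsets $\mathcal K\ni0$ of the unit ball of $\mathcal C$ such that*
$$\max|e|=o(\sqrt n),\qquad\operatorname{tr}\Sigma\le1+o(1),\qquad (z\cdot e,a^u)\le|z|_\Sigma\quad(u\in\mathcal K,\ z\in\mathbb R^k),$$
*and such that, with $M(z)=\sup_{u\in\mathcal K}\{(z\cdot e,a^u)-\sqrt n\,\kappa(u)\}$ and uniformly in $y$,*
$$\mathbb P\{S_n^2/n>y\}\le\mathbb P\{M(G)^2+1-\operatorname{tr}\Sigma>y-o(1)\}+o(1).$$

*Proof.* Fix a small $\eta>0$. Constants $C$ are absolute, and constants $C_\eta$ depend only on $\eta$. Put
$$\mathcal K=\{u:|u|\le1,\ \sqrt n\,\kappa(u)\le\eta^{-3}\}.$$

*Step 1: the map $e$.* Let $R=\sqrt{\varepsilon n}$, so that $\mathbb E\,\ell^2\mathbf 1_{\ell>R}\le\sqrt\varepsilon$. For $u\in\mathcal K$ let $c^u$ be the function $a^u\mathbf 1_{\ell\le R}$ minus its mean. Choose $k\ge0$ and $u_1,\dots,u_k\in\mathcal K$ that maximize $\operatorname{vol}(c^{u_1},\dots,c^{u_k})/(4\eta)^k$ up to a factor 2, where the volume is that of the parallelepiped in $L^2(P)$.

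Then each $c^{u_j}$ has distance at least $2\eta$ from the span of the others, and every $c^u$ is within $8\eta$ of the span of all of them. In particular, a unit vector in this span has coefficients at most $1/(2\eta)$.

Suppose $k\ge k_0=\lceil\eta^{-2}\rceil$. Orthonormalize $1,c^{u_1},\dots,c^{u_{k_0}}$ to obtain $\bar e$, so that $|\bar e|\le C_\eta R=o(\sqrt n)$. Apply Lemma 9 with $v=y_x=0$, $g_x=a_x$, $\Gamma=\kappa$, $y_j=u_j$, $\lambda_j=1$ and the corresponding coordinate vectors $z_j$. Here $K\Lambda\to0$, so $2\eta k_0\le\sqrt{k_0}+o(1)$, which is false. Hence eventually $k\le\eta^{-2}$.

Let $\bar e=(1,e)$ orthonormalize the constant and the whole family, and put $K=R+\max|\bar e|=o(\sqrt n)$. Define
$$r_x(v)=(\pi^\perp a^v)(x)=a_x(v)+\kappa(v)-\big(e(x)\cdot e,\,a^v\big).$$
The function $r_x$ is $L(x)$-Lipschitz, where $L=\ell+|\bar e|$ and $\mathbb E L^2\le C_\eta$. Eventually
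$$\mathbb E\,r_X(u)^2\le(9\eta)^2\qquad(u\in\mathcal K).\tag{7}$$

*Step 2: the matrix $\Sigma$.* This is Pietsch's domination argument. Let $N(z)=\sup_{u\in\mathcal K}(z\cdot e,a^u)\in[0,|z|]$. The function
$$\mathsf A\mapsto\sup\Big\{\sum_jN(z_j)^2:\sum_jz_jz_j^T\le\mathsf A\Big\}$$
is finite, concave and homogeneous on positive semidefinite matrices. Let $\Sigma$ be a supergradient at the identity. Then the function is at most $\operatorname{tr}(\Sigma\mathsf A)$, with equality at the identity.

Therefore $N\le|\cdot|_\Sigma$. Moreover, since $\mathcal K$ is star-shaped, there are unit vectors $z_j$, weights $\lambda_j>0$ with $\sum_j\lambda_jz_jz_j^T\le\mathrm{Id}$, and new points $u_j\in\mathcal K$ such that
$$\sum_j\lambda_j\big[2(z_j\cdot e,a^{u_j})-|u_j|^2\big]\ge\operatorname{tr}\Sigma-\eta .\tag{8}$$
Note that $\sum_j\lambda_j\le k$.

*Step 3: one observation.* Let $A=\sum_x\nu(x)a_x$ and $v=v(A)$, and assume
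$$\nu\ge\eta\sqrt n\,P,\qquad|v|\le C_\eta,\qquad-\sum_j\lambda_jA(u_j)\le C_\eta .\tag{9}$$
Adding $r_x/\sqrt n$ lowers the weights by at most $K^2P/\sqrt n$, so $A+r_x/\sqrt n$ is eventually a pull. Put
$$B_x(A)=S(A+r_x/\sqrt n)^2-S(A)^2-2r_x(v)/\sqrt n\ \in\ [0,L(x)^2/n].$$
We claim that, uniformly over (9),
$$n\,\mathbb E\,B_X(A)\le1-\operatorname{tr}\Sigma+\eta+o(1).\tag{10}$$

Apply Lemma 9 with the vectors $(0,z_j)$ and
$$g_x=a_x-a_x(v),\qquad\Gamma=\frac{\Gamma_A}{\eta\sqrt n},\qquad y_x=v(A+r_x/\sqrt n),\qquad y_j=v+u_j/\sqrt n .$$
The function $\Gamma+\mathbb E\,g_X$ is convex because $\nu\ge\eta\sqrt nP$. Superadditivity gives $\Delta_j:=g^{y_j}-a^{u_j}/\sqrt n\ge0$, and therefore
$$\Gamma_A(y_j)+\eta\sqrt n\,\mathbb E\Delta_j\le\Gamma_A(y_j)+\sum_x\nu(x)\Delta_j(x)=\frac{|y_j|^2-|v|^2}{2}-\frac{A(u_j)}{\sqrt n}.$$
By (9), $\sum_j\lambda_j(\Gamma(y_j)+\mathbb E\Delta_j)\le C_\eta/n$. Lemma 6 gives $\mathbb E\,\Gamma(y_X)\le C_\eta n^{-3/2}$ and $D\le C_\eta n^{-1/2}$. Thus $K\Lambda=o(n^{-1/2})$, and the left side $\mathcal L$ of (4) is at most $D+o(n^{-1/2})$.

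Now (2), (8) and $d(v,y_j)\le|u_j|/\sqrt n$ give
$$n\,\mathbb E B_X(A)+\operatorname{tr}\Sigma-\eta\le2\sqrt n\,\mathcal L-nD^2+2K\sqrt n\sum_j\lambda_j\mathbb E\Delta_j\le 2\sqrt nD-nD^2+o(1).$$
Since $2\sqrt nD-nD^2\le1$, this proves (10). The choice $A=-\sqrt n\,\kappa$ shows that eventually $\operatorname{tr}\Sigma\le1+2\eta$.

*Step 4: the whole sample.* Put $Z_i=n^{-1/2}\sum_{l\le i}e(X_l)$ and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. For $z\in\mathbb R^k$ define
$$A_i^z(v)=\frac1{\sqrt n}\sum_{l\le i}a_{X_l}(v)-\Big(2\eta\sqrt n+\frac{n-i}{\sqrt n}\Big)\kappa(v)+\big((z-Z_i)\cdot e,\,a^v\big).$$
Then $A_i^z-A_{i-1}^z=r_{X_i}/\sqrt n$. Let $\phi=\sum_j\lambda_ja^{u_j}$. Call $z$ *good at time $i$* if
$$S_i\le\eta^{-2}\sqrt n,\qquad|z-Z_i|\le\eta^{-2},\qquad\Big|\sum_{l\le i}\big(\phi(X_l)-\mathbb E\phi\big)\Big|\le\eta^{-3}\sqrt n .$$
In that case the weights of $A_i^z$ are eventually at least $\eta\sqrt nP$, and $v=v(A_i^z)$ satisfies
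$$|v|^2+2\eta\sqrt n\,\kappa(v)\le|v|\,S_i/\sqrt n+\big((z-Z_i)\cdot e,a^v\big)\le2\eta^{-2}|v| .$$
So $v=0$ or $v/|v|\in\mathcal K$, condition (9) holds, and
$$|v(A_i^z)|\le S_i/\sqrt n+|z-Z_i|_\Sigma,\qquad S(A_0^z)\le M(z)\ \text{ if }i=0.\tag{11}$$

We shall substitute $z=\zeta:=Z_n+\eta G$, with $G$ independent of the sample. By Lemma 7(a) and maximal inequalities, $\zeta$ is good at all times with probability at least $1-C\eta^2$.

For $z$ good at time $i-1$, let $B_i=B_{X_i}(A_{i-1}^z)\mathbf 1_{\ell(X_i)\le K}$ and
$$Y_i(z)=2r_{X_i}\big(v(A_{i-1}^z)\big)/\sqrt n+B_i-\mathbb E[B_i\mid\mathcal F_{i-1}].$$
Otherwise let $Y_i(z)=0$. The function $x\mapsto r_x(v)$ is orthogonal to $\bar e$. Hence, for fixed $z$,
$$\mathbb E[Y_i\mid\mathcal F_{i-1}]=0,\qquad\big|\mathbb E[Y_i\,e(X_i)\mid\mathcal F_{i-1}]\big|\le C_\eta K/n,\qquad|Y_i|\le C_\eta L(X_i)/\sqrt n .$$

Given $\mathcal F_i$, the vector $\zeta$ has a density $q_i(\cdot-Z_i)$, where $q_i$ is a mixture of shifts of the density of $\eta G$. So the first and second derivatives of $q_i$ have $L^1$ norms at most $C_\eta$. Expanding $q_i$ to second order about $z-Z_{i-1}$ gives
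$$\mathbb E\big|\mathbb E[Y_i(\zeta)\mid\mathcal F_{i-1},\zeta]\big|=\mathbb E\int\big|\mathbb E[Y_i(z)\,q_i(z-Z_i)\mid\mathcal F_{i-1}]\big|\,dz\le C_\eta Kn^{-3/2}=o(1/n).$$
The conditional densities of $\zeta$ given $\mathcal F_i$ and given $\mathcal F_{i-1}$ differ by at most $C_\eta K/\sqrt n$ in $L^1$. Together with (7) and (11), this gives
$$\mathbb E\,Y_i(\zeta)^2\le\frac{C\eta^2}{n}\,\mathbb E\big(S_{i-1}/\sqrt n+|\zeta-Z_{i-1}|_\Sigma\big)^2+o(1/n)\le\frac{C\eta^2+o(1)}n .$$
Subtracting the conditional means turns $\sum_iY_i(\zeta)$ into a martingale for the filtration $\sigma(\mathcal F_i,\zeta)$. Hence eventually $\mathbb E|\sum_iY_i(\zeta)|\le C\eta$.

If $\zeta$ is good at all times, then telescoping, (10) and (11) give
$$S(A_n^\zeta)^2\le M(\zeta)^2+1-\operatorname{tr}\Sigma+2\eta+\sum_iY_i(\zeta)+\frac4n\sum_i\ell(X_i)^2\mathbf 1_{\ell(X_i)>K}.$$
The last term has mean $o(1)$. With $w=v_n/\sqrt n$ from Lemma 7 we also have
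$$S(A_n^\zeta)^2\ge2A_n^\zeta(w)-|w|^2=S_n^2/n-4\eta\,\kappa(v_n)+2\eta\,(G\cdot e,a^w).$$
By Lemma 7(a), the last two terms have $L^1$ norm at most $C\eta$. So does $M(\zeta)^2-M(Z_n)^2$, since $M(0)=0$ and $M$ is 1-Lipschitz for $|\cdot|_\Sigma$. By Markov's inequality, eventually
$$\mathbb P\big\{S_n^2/n>M(Z_n)^2+1-\operatorname{tr}\Sigma+\sqrt\eta\big\}\le C\sqrt\eta .$$
By Lindeberg's theorem $Z_n$ is asymptotically standard normal. As $k$ is bounded, this holds uniformly over convex sets, such as the sublevel sets of $M$. Letting $\eta\to0$ slowly along the sequence completes the proof. ∎

**Theorem 11 (Bakirov, 1995; see also Roosta-Khorasani and Székely, 2015, Theorem 1).** *Let $\lambda,\lambda'$ be probability vectors such that $\lambda'$ majorizes $\lambda$. Then $\mathbb P\{\sum_i\lambda_iG_i^2>y\}\le\mathbb P\{\sum_i\lambda_i'G_i^2>y\}$ for all $y>2$.*

**Corollary 12.** *Let $t>\sqrt2$, $\varepsilon\to0$ and $\liminf\mathbb P(\mathcal E)\ge2\bar\Phi(t)$. Then eventually there are centered $e_1$ with $\|e_1\|_2=1$ and $\max|e_1|=o(\sqrt n)$ such that both pulls*
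$$A_\pm=\mathbb E\big[(\sqrt n\pm t\,e_1(X))\,a_X\big]$$
*satisfy $S(A_\pm)\to t$.*

*Proof.* Since $H\to0$ in probability, Theorem 10 gives
$$\liminf\mathbb P\{M(G)^2+1-\operatorname{tr}\Sigma>y\}\ge2\bar\Phi(t)\quad\text{for all }y<t^2.\tag{12}$$
Suppose the largest eigenvalue of $\Sigma$ is bounded away from 1 along a subsequence. We have $M(G)^2\le|G|_\Sigma^2$, and a positive constant $1-\operatorname{tr}\Sigma$ is a limit of Gaussian quadratic forms with small weights. So Theorem 11 and (12) give, for every small $\vartheta>0$,
$$2\bar\Phi(t)\le\mathbb P\{(1-\vartheta)G_1^2+\vartheta G_2^2>t^2\}=2\bar\Phi(t)-\vartheta\,(t-1/t)\,\varphi(t)+o(\vartheta).$$
This is false. Hence the largest eigenvalue tends to 1, and the sum of the others tends to 0.

Rotate so that the first coordinate belongs to the largest eigenvalue, and put $m(z)=M(z,0,\dots,0)$. Then (12) holds with $m(G_1)^2$ in place of $M(G)^2+1-\operatorname{tr}\Sigma$. The function $m\ge0$ is convex and 1-Lipschitz, with $m(0)=0$. If $m(t)\le t-c$ or $m(-t)\le t-c$ along a subsequence, with $c>0$, we would obtain $2\bar\Phi(t)\le\bar\Phi(t+c)+\bar\Phi(t)$. So $m(\pm t)\to t$. Finally, $m(\pm t)\le S(A_\pm)\le t$. ∎

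## 4 Estimating Tails at the Optimal Rate

Fix $t>\sqrt2$ and a sequence as in Corollary 12. From now on constants may depend on $t$.

Fold along $A_\pm$ by Lemma 8. This gives $w_\pm$, $\xi_\pm$ and two families of residual pulls. Put $\theta_\pm=\sqrt n\,\kappa(w_\pm)\ge0$ and $\tau_\pm=1-\mathbb E\,\xi_\pm^2\ge0$. Since $S(A_\pm)=\pm t(e_1,\xi_\pm)-\theta_\pm\to t$, we have
$$\|\xi_\pm\mp e_1\|_2\to0,\qquad\theta_\pm\to0,\qquad\tau_\pm\to0.\tag{13}$$
We treat the sign $+$ and omit it. For the other sign replace $e_1$ by $-e_1$. Put
$$Z=\frac1{\sqrt n}\sum_i\xi(X_i),\qquad v=v\Big(\frac1{\sqrt n}\sum_i\hat a_{X_i}\Big),\qquad W=|v|^2 .$$
Lemma 8 gives $\mathbb E\,\hat\ell^2=\tau$ and
$$S_n^2/n\le Z^2+W,\qquad\sqrt n\,\mathbb E\,\hat a_X(u)\le-t\,(e_1,\hat a^u)\le t\sqrt\tau\,|u| .\tag{14}$$
Lemma 7(b) therefore yields
$$\mathbb E\,W\le C\tau,\qquad\mathbb E\,W^{3/2}\le C(\tau^{3/2}+\varepsilon).\tag{15}$$

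Let $s^2=\operatorname{Var}\xi\le1-\tau$, so that $s\to1$. Define
$$\bar\xi=\frac{\xi-\mathbb E\xi}{s},\qquad Y=\frac1{\sqrt n}\sum_i\bar\xi(X_i),\qquad b=(\bar\xi,\hat a^v).$$
Then $Z=sY-\theta$, the sum $Y$ is asymptotically standard normal, and $|b|\le\sqrt{\tau W}$. In particular $\mathbb E\,b^2\le C\tau^2$.

Fix a smooth compactly supported function $\chi$ on $\mathbb R^2$ with
$$\chi(y,y')=t-\sqrt{t^2(1+y')-y}\qquad\text{for }0\le y\le\tfrac12,\ \ t^2|y'|\le\tfrac12 .$$
Put $\Delta=\chi(W,H)/s$, $T=Y+\Delta$ and $t'=t+\theta+t\tau/2$. Note that $t'\le(t+\theta)/s$. By (14) and $t^2>2$,
$$\mathcal E\subset\{T>t'\}\cup\{Z<-1\}\cup\{W>\tfrac12\}\cup\{t^2|H|>\tfrac12\}.\tag{16}$$

A superscript $\circ$ means that $X_n$ is left out of all sums, with the normalization unchanged. The moment bounds above also hold for $W^\circ$ and $b^\circ$. Put $\xi_n=Y-Y^\circ$ and $L=(1+\ell(X_n))/\sqrt n$. Then $|\xi_n|\le CL$ and $\mathbb E L+n\mathbb E L^3\le C\varepsilon$. By Lemma 6,
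$$d(v,v^\circ)\le\hat\ell(X_n)/\sqrt n,\qquad W-W^\circ=2\hat a_{X_n}(v^\circ)/\sqrt n+O(L^2).\tag{17}$$

The function $f_x(y)=\Phi(\min(x,y))\,\bar\Phi(\max(x,y))/\varphi(y)$ solves Stein's equation
$$yf_x(y)-f_x'(y)=\mathbf 1_{y>x}-\bar\Phi(x).$$
For $x$ in a bounded set, $f_x(y)$ and $f_x'(y)+\mathbf 1_{y>x}$ are bounded Lipschitz functions of $(x,y)$. The next lemma follows the concentration inequality approach of Chen and Shao (2007), but keeps the terms of order $\tau$.

**Lemma 13.** *We have*
$$\mathbb P\{T>t'\}=\bar\Phi(t')+\frac1{2t}\,\mathbb E\big[Wf_t(Y)+2b^\circ f_t'(Y^\circ)\big]+o(\tau)+O(\varepsilon).$$

*Proof.* Let $\partial=\Delta-\Delta^\circ$, and let $\chi_1$ be the partial derivative of $\chi$ in its first argument. The map $(r,y')\mapsto\chi(r^2,y')$ is smooth and compactly supported. So (17) gives $|\partial|\le CL$ and
$$\partial=\frac{2\chi_1(W^\circ,H^\circ)}{s\sqrt n}\,\hat a_{X_n}(v^\circ)+O\big(\min(L,L^2)\big),\qquad n\,\mathbb E\,\partial^2\le C(\tau^2+\varepsilon).\tag{18}$$

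We first show that, for all $y\ge0$,
$$\mathbb P\{|T^\circ-t'|\le y\}\le C(y+\tau^2+\varepsilon).\tag{19}$$
Let $\delta=n\mathbb E|\xi_n|^3$, and let $g(u)$ be $u-t'$ clipped to $[-y-\delta,y+\delta]$. Distinguishing the cases $|\partial|\le|\xi_n|/2$ and $|\partial|>|\xi_n|/2$, we find
$$\xi_n\big(g(T)-g(T^\circ)\big)\ge\mathbf 1_{|T^\circ-t'|\le y}\,|\xi_n|\min(\delta,|\xi_n|/2)-4\partial^2 .$$
By symmetry, $n$ times the mean of the left side is $\mathbb E[Yg(T)]\le y+\delta$. Also $n\mathbb E[|\xi_n|\min(\delta,|\xi_n|/2)]\ge1/4$, because $\min(\delta,u)\ge u-u^2/(4\delta)$. Since $T^\circ$ and $X_n$ are independent, (19) follows.

Let $f=f_{t'}$. By (19) and independence, both $\mathbb E f'(T)$ and $n\mathbb E[\xi_n(f(T^\circ+\xi_n)-f(T^\circ))]$ equal $\mathbb E f'(T^\circ)+O(\tau^2+\varepsilon)$. Stein's equation thus gives
$$\mathbb P\{T>t'\}-\bar\Phi(t')=\mathbb E[\Delta f(T)]+n\,\mathbb E\Big[\xi_n\partial\int_0^1f'(T-u\partial)\,du\Big]+O(\tau^2+\varepsilon).$$

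In the first term, $s\Delta=W/(2t)-tH/2+O(W^{3/2}+|H|^{3/2})$. Moreover,
$$\mathbb E[Hf(T)]=\mathbb E\big[h(X_n)(f(T)-f(T^\circ))\big]=O(\varepsilon)$$
and $W|f(T)-f_t(Y)|\le o(1)W+C(W^{3/2}+|H|^{3/2})$. By (15), the first term is $\mathbb E[Wf_t(Y)]/(2t)+o(\tau)+O(\varepsilon)$.

By (18), the second term is $\mathbb E[\bar\xi(X_n)\,\hat a_{X_n}(v^\circ)\,\Xi]+O(\varepsilon)$, where
$$\Xi=2s^{-1}\chi_1(W^\circ,H^\circ)\int_0^1f'(T-u\partial)\,du$$
is bounded. On $\{L\le\sqrt\varepsilon\}$, the difference $|\Xi-f_t'(Y^\circ)/t|$ is at most a bounded function $\omega$ of $X_1,\dots,X_{n-1}$ that tends to 0 in probability. Indeed, $W^\circ,H^\circ\to0$ in probability and $Y^\circ$ is asymptotically normal. Also $\mathbb E[\bar\xi(X_n)^2\mathbf 1_{L>\sqrt\varepsilon}]\le C\sqrt\varepsilon$. By independence and the Cauchy–Schwarz inequality, replacing $\Xi$ by $f_t'(Y^\circ)/t$ costs at most $C\tau(\|\omega\|_2+\varepsilon^{1/4})=o(\tau)$. ∎

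The next lemma uses that the fold was made along the mean of the distribution tilted to the level $t$.

**Lemma 14.** *There are $c,C>0$ such that eventually $\mathbb P\{T>t'\}\le\bar\Phi(t)-c(\theta+\tau)+C\varepsilon$.*

*Proof.* Let $F$ be a fixed bounded function with two bounded derivatives. By (17), leaving out $X_n$ changes $\mathbb E[WF(Y)]$, $\mathbb E[bF(Y)]$ and the same expressions with $F'$ by $O(\varepsilon)$. Evaluating $F$ and $F'$ at $Y$, we claim that
$$\mathbb E[W(YF-F')]=2\,\mathbb E[bF]+O(\varepsilon),\tag{20}$$
$$\big|\mathbb E[b(YF-F')]\big|\le\tau\,\mathbb E|F|+O(\varepsilon),\tag{21}$$
$$\mathbb E[WF]\le\tau\,\mathbb E F+\mathbb E[b(F'-tF)]+o(\tau)+O(\varepsilon)\qquad\text{if }F\ge0.\tag{22}$$

For $U=W$ or $U=b$, symmetry and a Taylor expansion of $F$ give
$$\mathbb E[UYF]=n\,\mathbb E[\xi_n(U-U^\circ)F(Y)]+\mathbb E[U^\circ F'(Y^\circ)]+O(\varepsilon).$$
Now (20) follows from (17). For (21) use $|b-b^\circ|\le\sqrt\tau\,\hat\ell(X_n)/\sqrt n$ and $\mathbb E|\bar\xi|\hat\ell\le\sqrt\tau$.

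For (22), recall that $W=n^{-1/2}\sum_i\hat a_{X_i}(v)$. By symmetry and (17),
$$\mathbb E[WF]=\sqrt n\,\mathbb E[\hat a_{X_n}(v)F(Y)]\le\sqrt n\,\mathbb E[\hat a_{X_n}(v^\circ)F(Y)]+\mathbb E[\hat\ell(X_n)^2F(Y)].$$
Expand $F$ about $Y^\circ$ and integrate over $X_n$. By (14) and $\|e_1-\bar\xi\|_2\to0$, the conditional mean of $\sqrt n\,\hat a_{X_n}(v^\circ)$ is at most $-tb^\circ+o(1)\sqrt{\tau W^\circ}$. This proves (22).

Let $0<\rho<1$, and let $\psi\le C/\rho$ be a smooth probability density supported in $[t-\rho,t+\rho]$. The function $f=\int\psi(x)f_x\,dx$ is smooth with bounded derivatives. It satisfies
$$f+yf'-f''=\psi,\qquad|f-f_t|\le C\rho,\qquad|f'-f_t'|\le C\rho+\mathbf 1_{[t-\rho,t+\rho]}.$$
Below, $C$ does not depend on $\rho$, while the terms $o(\tau)$ and $O(\varepsilon)$ may. Replacing $f_t$ by $f$ in Lemma 13 costs at most $C\sqrt\rho\,\tau+o(\tau)$. By (20) with $F=f'$,
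$$\mathbb E[Wf(Y)+2bf'(Y)]=\mathbb E[W\psi(Y)]+O(\varepsilon).$$
By (22) and (21) with $F=\psi$,
$$\mathbb E[W\psi(Y)]\le2\tau\,\mathbb E\psi(Y)+\mathbb E[b\,(Y-t)\psi(Y)]+o(\tau)+O(\varepsilon).$$
Since $|y-t|\psi(y)\le C\mathbf 1_{|y-t|\le\rho}$, the right side is at most $(2\varphi(t)+C\sqrt\rho)\,\tau+o(\tau)+O(\varepsilon)$. Expanding $\bar\Phi(t')$, we arrive at
$$\mathbb P\{T>t'\}\le\bar\Phi(t)-\varphi(t)\Big[\theta+\Big(\frac t2-\frac1t\Big)\tau\Big]+C\sqrt\rho\,\tau+o(\theta+\tau)+O(\varepsilon).$$
As $t^2>2$, it remains to fix $\rho$ small enough. ∎

*Proof of Theorem 2.* If the theorem fails at $t$, then Lemma 5 provides a sequence with
$$\big(\mathbb P(\mathcal E)-2\bar\Phi(t)\big)/\varepsilon\to\infty .$$
Then $\varepsilon\to0$, and Corollary 12 applies. Use (16) for both signs, together with Lemma 14, (15) and Markov's inequality. This gives
$$\mathbb P(\mathcal E)\le2\bar\Phi(t)+\sum_\pm\big[C\tau_\pm^{3/2}-c(\theta_\pm+\tau_\pm)\big]+C\varepsilon+\mathbb P\{Z_+<-1,\ Z_-<-1\}.\tag{23}$$

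To bound the last term, apply (3) for the fold along $A_-$ to the point $w_+$. This gives $s_0\in[-1,1]$ with $U:=Z_+-s_0Z_-\le\sqrt{W_-}$. Hence
$$\mathbb E|U|\le2\,\mathbb E\sqrt{W_-}-\mathbb E U\le C\sqrt{\tau_-}+\theta_++\theta_-\to0 .$$
By (13), also $\mathbb E|Z_++Z_-|\to0$. Therefore $s_0\to-1$, and eventually the last event in (23) implies $U<-1$.

The variable $U$ is a sum of i.i.d. terms. Let $M_j=\mathbb E|U-\mathbb E U|^j$. Rosenthal's inequality gives $M_3\le C(M_2^{3/2}+\varepsilon)$, and $M_2^2\le M_1M_3$. By Young's inequality, $M_3\le C(M_1^3+\varepsilon)$. Thus
$$\mathbb P\{U<-1\}\le C\big(\tau_-^{3/2}+\theta_+^3+\theta_-^3+\varepsilon\big).$$
By (13), the negative terms in (23) eventually absorb all higher powers of $\tau_\pm$ and $\theta_\pm$. So $\mathbb P(\mathcal E)\le2\bar\Phi(t)+C\varepsilon$, a contradiction. ∎

## 5 Examples

**Example 15 (the rate and the range of $t$).** Let $X$ be uniform on two points of any Hadamard space. Both probabilities in Theorem 2 then equal $\mathbb P\{|R_n|>t\sqrt n\}$, where $R_n$ is a sum of $n$ random signs. Let $n$ be even and let $m$ be the least even integer above $t\sqrt n$. By the lattice expansion of Esseen (1945), this probability is $2\bar\Phi((m-1)/\sqrt n)+o(n^{-1/2})$. Along a subsequence $m-t\sqrt n\to0$, and there the excess over $2\bar\Phi(t)$ is $(2\varphi(t)+o(1))/\sqrt n$. So the order $n^{-1/2}$ is optimal on every Hadamard space with more than one point.

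For a standard normal vector in the plane, $\mathbb P\{\sqrt n\,d(\mu_n,\mu)>t\sigma\}=e^{-t^2}$ for all $n$. At $t=1.2$ this exceeds $2\bar\Phi(t)$, so the theorem fails there. For Gaussian vectors the exact threshold is $t^2=1.5364\ldots$ (Székely and Bakirov, 2003). We leave open the range between this value and $t^2=2$.

**Example 16 (comparison with the bootstrap).** On the 3-spider, put mass $1/3$ at distances $1$, $1$ and $2$ from the origin on the three legs. This is the boundary case of the example of Ulmer et al. (2023). The mean is the origin and the folded means are $-2/3$, $-2/3$ and $0$. The folded variance on the third leg is 2.

Let $X$ have $D$ independent coordinates of this kind in the product of $D$ spiders, and let $\mu_n^*$ be the mean of a bootstrap sample of size $n$. In each coordinate, both means lie on the closed third leg with probability tending to 1, at the positive part of the folded average. So, with independent standard normal $G_l,G_l'$ and as $n\to\infty$,
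$$\tfrac n2d^2(\mu_n,\mu)\Rightarrow\sum_{l=1}^D(G_l)_+^2,\qquad\tfrac n2d^2(\mu_n^*,\mu_n)\Rightarrow\sum_{l=1}^D\big((G_l+G_l')_+-(G_l)_+\big)^2 .$$
The summands have means $1/2$ and $3/4-1/\pi<0.44$.

Consider the ball about $\mu_n$ whose radius is the conditional $(1-\alpha)$-quantile of $d(\mu_n^*,\mu_n)$. By Markov's inequality, its coverage is at most
$$\mathbb P\{\tfrac n2d^2(\mu_n,\mu)\le0.47D\}+\alpha^{-1}\,\mathbb P\{\tfrac n2d^2(\mu_n^*,\mu_n)>0.47D\}.$$
By Chebyshev's inequality, the limit of this bound as $n\to\infty$ is $O(1/D)$. In contrast, $\beta\le\sqrt2$ for all $D$. For $\alpha\le0.15$ the ball of Corollary 3 therefore has coverage at least $1-\alpha-\sqrt2\,C_t/\sqrt n$ in every dimension.

## References

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory Probab. Appl.* 40, 340–348.

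Barden, D. and H. Le (2018). The logarithm map, its limits and Fréchet means in orthant spaces. *Proc. London Math. Soc.* 117, 751–789.

Bentkus, V. and F. Götze (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* 24, 491–503.

Bharath, K., H. Le, A. T. A. Wood, and X. Yan (2025). Empirical likelihood for Fréchet means on open books. arXiv:2412.18818.

Billera, L., S. Holmes, and K. Vogtmann (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27, 733–767.

Boukhateb, Y., V.-E. Brunel, and A. J. Stromme (2026). Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

Bridson, M. R. and A. Haefliger (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Brunel, V.-E. and J. Serres (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

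Escande, P. (2024). On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.* 25.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77, 1–125.

Hotz, T., S. Huckemann, H. Le, J. S. Marron, J. Mattingly, E. Miller, J. Nolen, M. Owen, V. Patrangenaru, and S. Skwerer (2013). Sticky central limit theorems on open books. *Ann. Appl. Probab.* 23, 2238–2258.

Kleiner, B. (1999). The local structure of length spaces with curvature bounded above. *Math. Z.* 231, 409–456.

Lammers, L., D. Tran Van, and S. F. Huckemann (2023). Sticky flavors. arXiv:2311.08846.

Le Gouic, T., Q. Paris, P. Rigollet, and A. J. Stromme (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25, 2229–2250.

Lytchak, A. and V. Schroeder (2007). Affine functions on CAT($\kappa$)-spaces. *Math. Z.* 255, 231–244.

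Mattingly, J. C., E. Miller, and D. Tran (2023). Central limit theorems for Fréchet means on stratified spaces. arXiv:2311.09455.

Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418.

Roosta-Khorasani, F. and G. J. Székely (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78, 997–1014.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 357–390.

Székely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

Ulmer, S., D. Tran Van, and S. F. Huckemann (2023). Exploring uniform finite sample stickiness. arXiv:2305.10324.
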